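# The price of independence in safe approximations to Gaussian joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kolmanovsky and Girard approximate a Gaussian joint chance constraint by decorrelating the noise and multiplying the probabilities of independent events, in place of using Boole's inequality. We determine how far this method can be improved by choosing other decorrelations and by nesting products and unions to any depth. We consider $n$ linear constraints at a fixed confidence level in $(1/2,1)$, and measure conservatism by the worst-case factor by which the constraint margins must be enlarged. With $S\ge n^{28}$ operations, the optimal factor has order $1+\sqrt{k\log k/\log n}$, where $k=2+n/\log S$. Thus polynomially many operations reduce the order $\sqrt{n\log n}$ of the original method to $\sqrt{n/\log n}$, and no further. A bounded factor is attainable exactly when $\log S=\Omega(n\log\log n/\log n)$. The lower bound holds for a covariance within any fixed spectral distance of the identity, on an instance that is verified by applying Boole's inequality once, to two boxes.

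## I. Introduction

A joint chance-constrained program with additive Gaussian noise has the form

$$
\min_x\ J(x)\quad\text{subject to}\quad \mathbb P\big(M\phi(x)\le m\big)\ge\beta, \tag{1}
$$

where $\phi(x)\sim\mathcal N(\mu(x),\Sigma_\phi)$ and $M$ has $n$ rows. We fix $\beta\in(1/2,1)$ throughout. Let $z=m-M\mu(x)$ be the vector of *margins*, and let $\Sigma=M\Sigma_\phi M^\top$. For any $L\in\mathbb R^{n\times D}$ with $LL^\top=\Sigma$, the constraint reads

$$
\mathbb P(L\xi\le z)\ge\beta,\qquad \xi\sim\mathcal N(0,I_D). \tag{2}
$$

An analytical safe approximation replaces (2) by a sufficient condition that needs no multivariate integration or sampling. The usual choice allocates a risk to each row and adds the risks by Boole's inequality [1], [2]. Li, Kolmanovsky and Girard [3] use independence instead. They obtain $L$ from the eigenvectors of $\Sigma_\phi$ and place a box inside $\{\xi:L\xi\le z\}$. The probability of the box is a product of univariate probabilities. On two control examples, their approximation is considerably less conservative than risk allocation.

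This construction has many natural refinements. The box can be rotated. It can be replaced by many disjoint boxes, each with its own orientation. Unions can be nested inside products and intermediate sets can be reused, as in dynamic programming, so that a short calculation accounts for exponentially many boxes. In each case the probability is still obtained from univariate probabilities by additions and multiplications.

In this paper we find the optimal worst-case conservatism of all such refinements, up to constant factors, as a function of their size $S\ge n^{28}$. The following table lists some cases.

| Approximation | Order of worst-case conservatism |
|---|---|
| One box in the eigenbasis [3] | $\sqrt{n\log n}$ |
| Best refinement with $S=n^a$, fixed $a\ge28$ | $\sqrt{n/\log n}$ |
| Best refinement with $\log S=n^a$, fixed $0<a<1$ | $n^{(1-a)/2}$ |
| Best refinement with $\log S=n\log\log n/\log n$ | $1$ |

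By comparison, the conservatism of risk allocation is always $O(\sqrt{\log n})$.

Our refinements are continuous versions of decomposable circuits [4] and sum-product networks [5]. Exponential lower bounds are known for these models [6], [7], including bounds for approximation [8], and the power of subtraction in arithmetic circuits goes back to Valiant [9]. We borrow the balanced decomposition argument of that literature. Its lower bounds concern a fixed set of variables. Here every gate may use its own Gaussian coordinates, and the target set may be dilated by a power of $n$.

On the geometric side, our hard instance is suggested by Kashin's theorem on the intersection of two cubes [10]. Song [11] found the optimal dilation $\sqrt{n/\log n}$ for fitting an ellipsoid of Gaussian measure $1/2$ inside a large convex subset of $\mathbb R^n$. De, Nadimpalli and Servedio [12] studied Gaussian approximation by intersections of halfspaces. We know of no earlier trade-off between size and conservatism for the approximations considered here.

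We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The Ky Fan norm $\|X\|_{(b)}$ is the sum of the $b$ largest singular values of $X$. It is at most $b\|X\|$ and at most $\sqrt b\|X\|_F$. The orthogonal projection onto a subspace $E$ is $P_E$. When a set $A$ is specified as a subset of $E$, $\gamma(A)$ is its standard Gaussian measure in $E$. The standard normal distribution function is $\Phi$, and logarithms are natural. The positive constants $c,C$ may change from line to line and depend only on $\beta$, unless stated otherwise.

## II. Preliminaries

We first define the class of approximations, and then collect the lemmas needed for the main result.

**Definition 1:** A *circuit* is a finite directed acyclic graph with one output gate. Each gate $v$ carries a subspace $E_v\subset\mathbb R^D$ and a set $A_v\subset E_v$, and is of one of three kinds.

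- An *input* has no children, $\dim E_v\le1$, and $A_v$ is an interval, possibly unbounded or degenerate.
- A *product* has children $v',v''$ with $E_{v'}\perp E_{v''}$, and $E_v=E_{v'}\oplus E_{v''}$, $A_v=A_{v'}+A_{v''}$.
- A *union* has children $v',v''$ with $E_v=E_{v'}=E_{v''}$, and $A_v=A_{v'}\cup A_{v''}$.

The *size* is the number of gates. A *certificate* for $(\Sigma,z)$ consists of a matrix $L\in\mathbb R^{n\times D}$ with $LL^\top=\Sigma$, for any $D$, and a circuit with output $(\mathbb R^D,A)$ such that

$$
\gamma(A)\ge\beta,\qquad L\xi\le z\ \text{ for all }\xi\in A.
$$

Probabilities multiply at products and add at disjoint unions. Our upper bound uses only disjoint unions, while our lower bounds also allow overlapping ones. The whole certificate may depend on $z$, and hence on the decision $x$.

**Definition 2:** The *conservatism* $\kappa(n,S)$ is the infimum of the numbers $t\ge1$ with the following property: whenever $(\Sigma,z)$ has $n$ rows and satisfies (2), the pair $(\Sigma,tz)$ has a certificate of size at most $S$.

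**Lemma 1:** Let $g$ be a standard Gaussian vector in a Euclidean space.

(i) For a Borel set $A$, $\mathbb E\exp(\operatorname{dist}(g,A)^2/4)\le1/\gamma(A)$. In particular, $\mathbb E\operatorname{dist}(g,A)^2\le4\log(1/\gamma(A))$.

(ii) The Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.

(iii) If $f$ is $\sigma$-Lipschitz and $t>0$, then $\mathbb P(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/(2\sigma^2)}$.

(iv) A $p\times p'$ matrix of independent standard normal entries has expected spectral norm at most $\sqrt p+\sqrt{p'}$.

(v) If $a_1,\dots,a_p$ have pairwise distances at least $\varepsilon$, then $\mathbb E\max_i\langle a_i,g\rangle\ge c\varepsilon\sqrt{\log p}$.

**Proof:** See [13] for (i), [14] for (ii), [15, Theorem 5.6] for (iii), and [16, Theorems 7.3.1 and 7.4.1] for (iv) and (v). ∎

The next lemma extracts a large product set from a small circuit. It adapts the balanced decomposition used in [6], [7] to subspaces.

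**Lemma 2:** Fix $L$ and $b>0$, and give each subspace the weight $w(E)=\|LP_E\|_F^2$. Consider a circuit of size at most $S$ whose inputs have weight at most $2b/3$ and whose output $(E,A)$ has $w(E)>b/3$. Then there are an orthogonal decomposition $E=E_1\oplus\dots\oplus E_p$ and Borel sets $A_l\subset E_l$ such that

$$
b/3<w(E_l)\le b,\qquad A_1+\dots+A_p\subset A,\qquad \prod_{l=1}^p\gamma(A_l)\ge S^{1-p}\gamma(A).
$$

**Proof:** We use induction on $\dim E$. If $w(E)\le b$, take $p=1$. Suppose that $w(E)>b$. Weight is additive over orthogonal sums. Call a gate $v$ *balanced* if $w(E)/3<w(E_v)\le2w(E)/3$.

Fix a balanced gate $v$ below the output. Its *ancestors* are $v$ itself and the gates from which $v$ can be reached by passing to children. For each ancestor $u$ we define $A_u^v\subset E_u\ominus E_v$, starting from $A_v^v=\{0\}$.

- If $u\ne v$ is a product, orthogonality shows that exactly one child $u'$ is an ancestor. Set $A_u^v=A_{u'}^v+A_{u''}$, where $u''$ is the other child.
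- If $u\ne v$ is a union, let $A_u^v$ be the union of $A_{u'}^v$ over those children $u'$ that are ancestors.

Inductively, $A_v+A_u^v\subset A_u$. Let $A^v$ be the set obtained at the output. It has a circuit of size at most $S$: modify the ancestors as above, bypass unions left with one child, and keep the other gates. The only new input has weight zero.

Now let $\xi\in A$. Descend from the output, choosing at a union a child whose set contains the projection of $\xi$, and at a product a child of largest weight. Stop at the first gate $v$ of weight at most $2w(E)/3$. Such a gate exists by the assumption on inputs. It is balanced, because a step reduces the weight by at most one half. Retracing the path shows that $\xi\in A_v+A^v$.

Hence $A$ is the union of at most $S$ sets $A_v+A^v$, and one of them has $\gamma(A_v)\gamma(A^v)\ge\gamma(A)/S$. Both $E_v$ and $E\ominus E_v$ have weight greater than $b/3$ and dimension less than $\dim E$. Applying the induction hypothesis to both finishes the proof. ∎

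The next lemma is the main geometric step. It says that the directions in which a large convex set is thin lie near a few subspaces of low dimension. Measuring dimension by the divergence of a convex projection is familiar from shape-restricted regression [17]. We combine it with a shift of the Gaussian measure.

**Lemma 3:** Let $A\subset E$ be closed and convex, with $\gamma(A)\ge e^{-\lambda}$. There is $\bar\xi\in A$ with $|\bar\xi|^2\le4\lambda$ such that

$$
h(y)=\sup_{\xi\in A}\langle y,\xi-\bar\xi\rangle\ge0
$$

has the following property. For every finite family $y_i\in E$, every $\tau>0$ and every integer $q\ge1$, there are subspaces $F_1,\dots,F_q\subset E$ of dimension at most $128\lambda+32\tau^2$ with

$$
\sum_i\min_j\operatorname{dist}(y_i,F_j)^2\le\frac8\tau\sum_i|y_i|\,h(y_i)+\frac{4e^{4\tau^2}}q\sum_i|y_i|^2. \tag{3}
$$

**Proof:** Let $\pi$ be the nearest-point map onto $A$, and let $\psi=\frac12\operatorname{dist}(\cdot,A)^2$. The function $\psi$ is convex, and its gradient $\theta-\pi(\theta)$ is 1-Lipschitz. Thus its Hessian $H(\theta)$ exists almost everywhere and satisfies $0\preceq H\preceq I$. Let $F(\theta)$ be spanned by the eigenvectors of $H(\theta)$ with eigenvalue greater than $1/2$. Then

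$$
\dim F(\theta)\le2\operatorname{tr}H(\theta),\qquad
\operatorname{dist}(u,F(\theta))^2\le2u^\top(I-H(\theta))u. \tag{4}
$$

Let $g$ be standard Gaussian in $E$, and set $\bar\xi=\mathbb E\pi(g/2)\in A$. Since $\bar\xi=\mathbb E[\pi(g/2)-g/2]$, and $t\mapsto\mathbb E\psi(tg)$ is even and convex, Lemma 1(i) gives

$$
|\bar\xi|^2\le\mathbb E\operatorname{dist}(g/2,A)^2\le\mathbb E\operatorname{dist}(g,A)^2\le4\lambda.
$$

Fix a unit vector $u$, and put $\theta_t=g/2+tu$ for $0\le t\le\tau$. Gaussian integration by parts, followed by convexity and $\psi\ge0$, gives

$$
\mathbb E\operatorname{tr}H(\theta_t)=4\,\mathbb E\langle g/2,\nabla\psi(\theta_t)\rangle
\le4\,\mathbb E\psi(g+tu)\le16\lambda+4\tau^2. \tag{5}
$$

The function $f(t)=\mathbb E\langle u,\pi(\theta_t)\rangle$ is smooth, with $f'(t)=\mathbb E\,u^\top(I-H(\theta_t))u$. Also $f(\tau)-f(0)\le h(u)$. Choose $t\in[0,\tau]$ with $f'(t)\le h(u)/\tau$. By (4), (5) and Markov's inequality, the set

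$$
\Omega_u=\big\{\theta:\ \dim F(\theta)\le128\lambda+32\tau^2,\ \ \operatorname{dist}(u,F(\theta))^2\le8h(u)/\tau\big\}
$$

satisfies $\mathbb P(\theta_t\in\Omega_u)\ge1/2$. The density of the law of $\theta_t$ with respect to that of $\theta_0$ has second moment $e^{4t^2}$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbb P(\theta_0\in\Omega_u)\ge\tfrac14e^{-4\tau^2}.
$$

The law of $\theta_0$ does not depend on $u$. Draw $q$ independent copies of $\theta_0$. Let $F_j$ be the value of $F$ at the $j$th copy if it meets the dimension bound, and $\{0\}$ otherwise. For each $y_i\ne0$, the probability that no copy lies in $\Omega_{y_i/|y_i|}$ is at most $4e^{4\tau^2}/q$. In that event, bound the distance by $|y_i|$. Then (3) holds in expectation, and hence for some draw. ∎

We say that an orthogonal projection $\Pi$ on $\mathbb R^n$ has *type* $(s,q,r)$ if it is block diagonal for some partition $\mathcal I_0,\dots,\mathcal I_q$ of $\{1,\dots,n\}$, where $|\mathcal I_0|\le s$, the block on $\mathcal I_0$ is the identity, and each other block has rank at most $r$. Empty parts are allowed. The next lemma reduces the lower bound to a condition on the correlations alone.

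**Lemma 4:** Let $\Sigma=I+W$, where $W$ is symmetric with zero diagonal, $\|W\|\le1$ and $\|W\|_F^2\ge11\delta n$ for some $\delta\in(0,1)$. Let $S\ge2$, $\Lambda=\log S$ and $0<\tau\le\sqrt\Lambda$. Suppose that positive integers $s,q,r,b$ satisfy

$$
q\ge4\delta^{-2}e^{4\tau^2},\qquad 416\Lambda/\delta\le r\le b\le n,
$$

$$
\|\Pi W\Pi\|_{(b)}\le\delta b\quad\text{for every $\Pi$ of type }(s,q,r). \tag{6}
$$

If $(\Sigma,z)$ has a certificate of size at most $S$, then

$$
\frac1n\sum_{i=1}^nz_i\ge\frac38\,\delta^2\tau\sqrt{\frac sb}-1. \tag{7}
$$

**Proof:** The output has weight $\operatorname{tr}\Sigma=n$, and each input has weight at most $\|\Sigma\|\le2\le2b/3$. Apply Lemma 2 and replace each $A_l$ by its closed convex hull. The sum of these sets still lies in $\{L\xi\le z\}$. With $\lambda_l=-\log\gamma(A_l)$, and since $\beta\ge1/S$,

$$
p\le3n/b,\qquad\sum_l\lambda_l\le p\Lambda.
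$$

Let $X_l=LP_{E_l}$, and let $y_{il}\in E_l$ be its $i$th row. Then $\sum_lX_lX_l^\top=\Sigma$ and $\|X_l\|_F^2\le b$. Take $\bar\xi_l$ and $h_l$ from Lemma 3, and set $\bar\xi=\sum_l\bar\xi_l$. Maximizing the $i$th constraint over the product set gives

$$
z_i\ge(L\bar\xi)_i+\sum_lh_l(y_{il}).
$$

By orthogonality, $|\bar\xi|^2\le4p\Lambda\le n/2$. Thus $|\sum_i(L\bar\xi)_i|\le n$, and

$$
\sum_iz_i\ge T-n,\qquad\text{where }T=\sum_{i,l}h_l(y_{il}). \tag{8}
$$

Call $l$ *good* if $\lambda_l\le3\Lambda/\delta$. At most $\delta p/3$ indices are not good, so their total weight is at most $\delta n$.

Fix a good $l$. The set $\mathcal I_0=\{i:|y_{il}|^2>b/s\}$ has at most $s$ elements. Apply Lemma 3 to the remaining rows. The resulting subspaces $F_1,\dots,F_q$ have dimension at most $384\Lambda/\delta+32\Lambda\le r$. Partition the remaining rows into $\mathcal I_1,\dots,\mathcal I_q$ according to a nearest subspace.

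Define $\Pi_l$ to be the identity on $\mathcal I_0$ and, on $\mathcal I_j$, the projection onto the column space of the matrix with rows $P_{F_j}y_{il}$, $i\in\mathcal I_j$. Then $\Pi_l$ has type $(s,q,r)$. For $R_l=(I-\Pi_l)X_l$, the quantity $\|R_l\|_F^2$ is at most the left side of (3). Therefore

$$
\sum_{l\text{ good}}\|R_l\|_F^2\le\frac8\tau\sqrt{\frac bs}\;T+\delta^2n. \tag{9}
$$

We now bound this sum from below. Since $X_l=\Pi_lX_l+R_l$,

$$
\operatorname{tr}(X_l^\top WX_l)=\operatorname{tr}(\Pi_lW\Pi_lX_lX_l^\top)+\operatorname{tr}(R_l^\top WX_l)+\operatorname{tr}(X_l^\top\Pi_lWR_l).
$$

The eigenvalues of $X_lX_l^\top$ lie in $[0,2]$ and sum to at most $b$. By von Neumann's trace inequality and (6), the first term is at most $2\delta b$. Each of the other two is at most $\|X_l\|_F\|R_l\|_F$. When $l$ is not good, we use $\operatorname{tr}(X_l^\top WX_l)\le\|X_l\|_F^2$. Summing over $l$,

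$$
11\delta n\le\|W\|_F^2=\operatorname{tr}(W\Sigma)\le\delta n+6\delta n+2\Big(n\sum_{l\text{ good}}\|R_l\|_F^2\Big)^{1/2}.
$$

So the left side of (9) is at least $4\delta^2n$. Hence $T\ge\frac38\delta^2\tau n\sqrt{s/b}$, and (8) gives (7). ∎

**Lemma 5:** Let $0<\rho<1$. For all sufficiently large $n$ there is an $n\times n$ matrix $W=\begin{bmatrix}0&U\\U^\top&0\end{bmatrix}$ with $\|W\|\le\rho$ and $\|W\|_F^2\ge\rho^2n/11$ such that

$$
\|\Pi W\Pi\|_{(b)}\le4b\sqrt{\frac{s+qr}n}+8\sqrt{br} \tag{10}
$$

for all $s,q,r,b\in\{1,\dots,n\}$ with $\log(q+1)\le r$ and all $\Pi$ of type $(s,q,r)$.

**Proof:** Let $G$ have independent standard normal entries in its upper right $\lfloor n/2\rfloor\times\lceil n/2\rceil$ block, and zeros elsewhere. Set $W=\rho(G+G^\top)/(2\sqrt n)$. We have $\|G+G^\top\|=\|G\|$, which is at most $2\sqrt n$ with probability tending to one, by Lemma 1(iii) and (iv). Also $\|W\|_F^2/n\to\rho^2/8$ in probability.

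Fix $s,q,r,b$ and a partition with $|\mathcal I_0|\le s$. The matrices

$$
V=\operatorname{diag}(\alpha I_{|\mathcal I_0|},V_1,\dots,V_q),\qquad\alpha\in\mathbb R,\quad V_j\in\mathbb R^{|\mathcal I_j|\times r},
$$

form a linear space of dimension at most $nr$. Its unit ball in the spectral norm has a $1/4$-net with at most $9^{nr}$ elements. By bilinearity, the supremum of $\|V^\top GV'\|_{(b)}$ over pairs in the ball is at most twice its maximum over pairs in the net.

For a fixed pair, $V$ and $V'$ are contractions of rank at most $s+qr$. Rotation invariance and Lemma 1(iv) give $\mathbb E\|V^\top GV'\|_{(b)}\le2b\sqrt{s+qr}$. This norm is a $\sqrt b$-Lipschitz function of the entries of $G$, so

$$
\mathbb P\Big(\|V^\top GV'\|_{(b)}>2b\sqrt{s+qr}+4\sqrt{bnr}\Big)\le e^{-8nr}.
$$

There are at most $(q+1)^n81^{nr}\le e^{6nr}$ choices of a partition and a pair. Over all values of $s,q,r,b$, the probability that any of these bounds fails is at most $n^4e^{-2n}$.

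Finally, each $\Pi$ of the given type equals $VV^\top$ for some $V$ in one of these unit balls. Since $\|\Pi W\Pi\|_{(b)}\le n^{-1/2}\|V^\top GV\|_{(b)}$, we obtain (10). ∎

## III. Main result

For $S\ge2$, write

$$
k=2+\frac n{\log S}.
$$

**Theorem 1:** Fix $\beta\in(1/2,1)$. For all sufficiently large $n$ and all $S\ge n^{28}$,

$$
c\left(1+\sqrt{\frac{k\log k}{\log n}}\right)\le\kappa(n,S)\le C\left(1+\sqrt{\frac{k\log k}{\log n}}\right). \tag{11}
$$

The lower bound holds for every $S\ge2$. The upper bound is attained by circuits in which all unions are disjoint.

The lower bound follows from a stronger statement, in which one covariance matrix is hard for all sizes and all margin vectors.

**Theorem 2:** Fix $\beta\in(1/2,1)$ and $\rho\in(0,1)$. For all sufficiently large $n$ there is an $n\times n$ covariance matrix

$$
\Sigma=\begin{bmatrix}I&U\\U^\top&I\end{bmatrix},\qquad\|\Sigma-I\|\le\rho, \tag{12}
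$$

with the following property. For all $S\ge2$ and $z\in\mathbb R^n$, if $(\Sigma,z)$ has a certificate of size at most $S$, then

$$
\frac1n\sum_{i=1}^nz_i\ge c_{\beta,\rho}\sqrt{k\log k}, \tag{13}
$$

where $c_{\beta,\rho}>0$ depends only on $\beta$ and $\rho$.

**Proof of Theorem 2:** Take $W$ from Lemma 5, and set $\Sigma=I+W$, $\delta=\rho^2/121$ and $\Lambda=\log S$. Since $\Sigma$ is nonsingular, a certificate has $D\ge n$. Its input subspaces span $\mathbb R^D$, so $S\ge n$ and $\Lambda\ge\log n$.

Each row has variance one, so $z_i\ge\Phi^{-1}(\beta)>0$. This proves (13) when $n/\Lambda$ is below any fixed constant. We may thus assume that $n/\Lambda$ is large in terms of $\delta$. Choose

$$
\tau^2=\tfrac18\log\frac n\Lambda,\quad
q=\Big\lceil\frac4{\delta^2}\sqrt{\frac n\Lambda}\Big\rceil,\quad
r=\Big\lceil\frac{416\Lambda}\delta\Big\rceil,\quad
b=\Big\lceil\frac{256r}{\delta^2}\Big\rceil,\quad
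s=\Big\lfloor\frac{\delta^2n}{128}\Big\rfloor.
$$

Then $\tau^2\le\Lambda$, $b\le n$ and $s\ge1$. Moreover, $qr=O_\delta(\sqrt{n\Lambda})$ is at most $\delta^2n/128$, and $\log(q+1)\le\log(n+1)\le r$. Each term on the right of (10) is at most $\delta b/2$, so (6) holds.

Since $s/b$ has order $n/\Lambda$, Lemma 4 bounds the average margin below by

$$
c_\delta\sqrt{\frac n\Lambda\log\frac n\Lambda}-1.
$$

For large $n/\Lambda$, this gives (13). ∎

**Proof of Theorem 1:** For the lower bound, use Theorem 2 with $\rho=1/2$, and set every margin equal to

$$
z_B=\sqrt{2\log\big(n/(1-\beta)\big)}. \tag{14}
$$

Boole's inequality shows that (2) holds. By (13), a certificate for $t$ times these margins requires $tz_B\ge c\sqrt{k\log k}$. Together with $\kappa\ge1$, this gives the left side of (11).

For the upper bound, let $(\Sigma,z)$ satisfy (2). We quantize the noise along a binary tree, and merge cells whose Gaussian centroids are close. Let $D$ be the power of two with $n\le D<2n$, and take $L\in\mathbb R^{n\times D}$ with $LL^\top=\Sigma$. Set

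$$
b=\tfrac1{28}\log S\ge\log n,\qquad\nu=2+D/b.
$$

Then $k\le\nu\le56k$ and $D/\nu\le b$.

*Step 1: Splitting the rows.* Zero rows of $L$ have $z_i\ge0$ and can be ignored. For each other row $L_i$, we have $z_i\ge\Phi^{-1}(\beta)|L_i|$. So $a_i=L_i^\top/z_i$ satisfies $|a_i|\le C$. The function

$$
f(\xi)=\max\big(0,\max_i\langle a_i,\xi\rangle\big)
$$

is convex and $C$-Lipschitz, and is at most one on a set of measure at least $\beta$. Lemma 1(i) gives $\mathbb Ef(\xi)\le C_1$, where $C_1$ depends only on $\beta$.

By Lemma 1(v), if $C$ is large enough, a maximal $C/\sqrt{\log n}$-separated subset of $\{a_i\}$ has at most $d_0=\lfloor n^{1/4}\rfloor$ elements. After multiplying $L$ on the right by an orthogonal matrix, we may assume that these elements are supported on the first $d_0$ coordinates. Write $a_i=a_i'+a_i''$, where $a_i'$ is the part of $a_i$ on those coordinates. Then

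$$
\|a_i'\|_1\le Cn^{1/8},\qquad|a_i''|\le C/\sqrt{\log n}. \tag{15}
$$

*Step 2: The error allowed at each node.* Bisect the $D$ coordinates recursively. The resulting tree has fewer than $4n$ nodes. A node $v$ at depth $j$ corresponds to a coordinate subspace $E_v$ of dimension $D/2^j$. Set

$$
\alpha_j=\min(1,\nu/2^j),\qquad\omega=\sqrt\nu\,n^{-1/6},
$$

$$
B_v^0=\Big\{\xi\in E_v:\ |\langle a_i'',\xi\rangle|\le2\sqrt{\log\nu}\,|P_{E_v}a_i''|\ \text{ for all }i,\ \ |\xi_l|\le\omega\ \text{ for }l\le d_0\Big\},
$$

and $B_v=\alpha_jB_v^0$. We claim that

$$
\gamma(B_v)\ge e^{-3b}. \tag{16}
$$

The measures of the slabs indexed by $i$ have product at least $(1-\nu^{-2})^n\ge e^{-n/\nu}\ge e^{-b}$.

For large $n$, the measures of the coordinate slabs also have product at least $e^{-b}$. Indeed, if $\nu\ge\sqrt n$, then $\omega\ge n^{1/12}$ and the product tends to one. Otherwise $b\ge\sqrt n$. Each coordinate slab has measure at least $1/n$, so the product is at least $\exp(-n^{1/4}\log n)\ge e^{-b}$.

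Lemma 1(ii) now gives $\gamma(B_v^0)\ge e^{-2b}$. If $\alpha_j<1$, then $\dim E_v\le\alpha_jb$. By a change of variables, scaling by $\alpha_j$ multiplies the measure by at least $\alpha_j^{\alpha_jb}\ge e^{-b}$. This proves (16).

*Step 3: A small cover.* We use the packing argument of Kuelbs and Li [18]. Let $Y_v$ be a maximal subset of the ball of radius $\sqrt{20b}$ in $E_v$ for which the translates $y+B_v$ are pairwise disjoint. Since $B_v$ is symmetric,

$$
\gamma(y+B_v)\ge e^{-|y|^2/2}\gamma(B_v)\ge e^{-13b}.
$$

Hence $|Y_v|\le e^{13b}$. By maximality, $Y_v+2B_v$ covers the ball. Therefore $Y_v+3B_v$ contains every point within distance $\sqrt{20b}$ of $B_v$. By Lemma 1(i) and (16), the convex function $\Psi_v=\exp(\operatorname{dist}(\cdot,B_v)^2/4)$ on $E_v$ satisfies

$$
\int\Psi_v\,d\gamma\le e^{3b},\qquad\Psi_v\ge e^{5b}\ \text{ outside }Y_v+3B_v. \tag{17}
$$

*Step 4: The circuit.* At each node $v$ we construct at most $e^{13b}$ disjoint subsets of $E_v$ of positive measure, called *cells*. For a set $Q$ of positive measure, let $\bar Q=\gamma(Q)^{-1}\int_Q\xi\,d\gamma$ be its centroid.

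At a leaf, the sets $y+3B_v$, $y\in Y_v$, are translates of an interval. Order them from left to right, remove from each one its predecessors, and discard null sets. The remaining intervals are the cells. By (17), they miss measure at most $e^{-2b}\le n^{-2}$. Each point of a cell differs from its centroid by an element of $6B_v$.

At an internal node $v$, form all products $Q'+Q''$ of cells of its two children. These are disjoint and have centroids $\bar Q'+\bar Q''$. Discard those whose centroid lies outside $Y_v+3B_v$. Jensen's inequality on each product, together with (17), shows that the discarded measure is at most $n^{-2}$.

Assign each remaining product to one $y\in Y_v$ such that $y+3B_v$ contains its centroid. The cells of $v$ are the nonempty unions of products assigned to the same $y$. By convexity, the centroid of such a cell also lies in $y+3B_v$. It therefore differs from the centroid of each of its products by an element of $6B_v$.

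By induction up the tree, the cells of the root miss measure at most $4/n$, and each of them satisfies

$$
Q\subset\bar Q+6\sum_vB_v. \tag{18}
$$

Let the output $A$ be the union of the root cells with $f(\bar Q)\le2C_1/(1-\beta)$. By the inequalities of Jensen and Markov, the other root cells have total measure at most $(1-\beta)/2$. Thus $\gamma(A)\ge\beta$ for large $n$.

All unions are disjoint. Each node uses at most $2e^{26b}$ gates, so the size, including the last union, is at most $9ne^{26b}\le e^{28b}=S$.

*Step 5: The margins.* The Cauchy–Schwarz inequality bounds the sum of $|P_{E_v}a_i''|$ over the nodes at depth $j$ by $2^{j/2}|a_i''|$. Also $\sum_j\alpha_j2^{j/2}\le C\sqrt\nu$, and the tree has $O(\log n)$ levels. Using (15),

$$
\begin{aligned}
\sum_v\sup_{\xi\in B_v}\langle a_i,\xi\rangle
&\le\sum_j\alpha_j\Big(2\sqrt{\log\nu}\;2^{j/2}|a_i''|+\omega\|a_i'\|_1\Big)\\
&\le C\sqrt{\frac{\nu\log\nu}{\log n}}+C\sqrt\nu\,n^{-1/24}\log n
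\ \le\ C\sqrt{\frac{k\log k}{\log n}}.
\end{aligned}
$$

By (18), every $\xi\in A$ satisfies $L\xi\le tz$ with $t=C(1+\sqrt{k\log k/\log n})$. This proves the right side of (11). ∎

The bounds in (11) stay bounded exactly when $k\log k=O(\log n)$, that is, when $k=O(\log n/\log\log n)$. Thus, for any sequence $S=S(n)$,

$$
\kappa(n,S)=O(1)\quad\text{if and only if}\quad\log S=\Omega\Big(\frac{n\log\log n}{\log n}\Big). \tag{19}
$$

## IV. Comparison with the eigenbasis box and with Boole's inequality

Let $\Sigma_\phi=\theta\operatorname{diag}(\lambda_j)\theta^\top$ with $\theta$ orthogonal. As in [3], assume that the dimension $n_\phi$ of $\phi$ is at most $n$. The approximation of [3] takes $L=M\theta\operatorname{diag}(\sqrt{\lambda_j})$. Its slack variables $\beta_j^1,\beta_j^2$ describe the box

$$
\prod_{j=1}^{n_\phi}\big[-\Phi^{-1}(\beta_j^2),\ \Phi^{-1}(\beta_j^1)\big].
$$

Its constraints say that this box is a certificate, of size $2n_\phi-1$.

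**Proposition 1:** If only these certificates are allowed in Definition 2, the worst-case conservatism over $M$ and $\Sigma_\phi$ has order $\sqrt{n\log n}$.

**Proof:** The cube $[-z_B,z_B]^{n_\phi}$ has measure at least $\beta$. It needs margins $z_B\|L_i\|_1\le z_B\sqrt n\,|L_i|$, while (2) implies $z_i\ge\Phi^{-1}(\beta)|L_i|$. This gives the upper bound.

For the lower bound, take $M=I_n$, distinct eigenvalues $\lambda_j\in[1,2]$, and $\theta$ with first row $n^{-1/2}(1,\dots,1)$. Then (2) holds with $z_1=2\Phi^{-1}(\beta)$ if the other margins are large enough. The upper endpoints $t_j$ of a box of measure at least $\beta$ are positive and satisfy $\prod_j\Phi(t_j)\ge\beta$. By concavity of $\log\Phi$, their average is at least $\Phi^{-1}(\beta^{1/n})\ge c\sqrt{\log n}$. The first row then needs a margin of at least $c\sqrt{n\log n}$. ∎

By Theorem 1, the best polynomial-size refinements improve this worst case by a factor of order exactly $\log n$.

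Risk allocation with equal risks accepts the margins $z_B|L_i|$. Its conservatism is therefore at most $z_B/\Phi^{-1}(\beta)=O(\sqrt{\log n})$. On our hard instance, Boole's inequality is needed for only two events.

**Corollary 1:** Let $\Sigma$ be as in Theorem 2, and let all margins equal $z_B$. Then (2) follows from two box certificates, one for each half of the rows, and the inequality $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)-1$. However, for fixed $\beta$, $\rho$ and $t\ge1$, every certificate for $(\Sigma,tz)$ has size $\exp(\Omega(n\log\log n/\log n))$.

**Proof:** Within each half of (12), the components are independent standard normal variables. Each exceeds $z_B$ with probability at most $(1-\beta)/(2n)$. Hence the constraints of each half form a box of probability at least $(1+\beta)/2$. For the second claim, (13) forces $k\log k=O(\log n)$, and we conclude as in (19). ∎

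## V. Application to constrained control of linear Gaussian-Markov models

The lower bound applies to the control problems studied in [3]. Let $N$ be the horizon, and let $\Sigma$ be an $N\times N$ covariance matrix with unit diagonal and $\|\Sigma-I\|\le1/2$. Consider the time-invariant model

$$
x_{t+1}=Zx_t+e_1(u_t+w_t),\qquad y_t=e_1^\top x_t, \tag{20}
$$

where $x_t\in\mathbb R^{N+1}$ and $Z$ is the shift $Z(v_1,\dots,v_{N+1})=(v_2,\dots,v_{N+1},0)$. The initial state is $x_0=(0,\zeta)$ with $\zeta\sim\mathcal N(0,\Sigma-I/2)$. The disturbances $w_t\sim\mathcal N(0,1/2)$ are independent of one another and of $x_0$. The open-loop problem is

$$
\min\ \sum_{t=0}^{N-1}u_t^2\quad\text{subject to}\quad\mathbb P(y_t\le0,\ t=1,\dots,N)\ge\beta. \tag{21}
$$

Since $y_t=u_{t-1}+w_{t-1}+\zeta_t$, the outputs have covariance $\Sigma$ and the margins are $z_t=-u_{t-1}$. Risk allocation attains a cost of at most $2N\log(N/(1-\beta))$.

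*Example 1:* Take $\Sigma$ from Theorem 2, with $n=N$ and $\rho=1/2$. By (13) and the Cauchy–Schwarz inequality, every input sequence with a certificate of size at most $S$ costs at least $cNk\log k$. For $S\le N^a$ with fixed $a$, this is $\Omega(N^2)$. So the approximation of [3], and each of its polynomial-size refinements, costs $\Omega(N/\log N)$ times as much as risk allocation.

*Example 2:* A weaker bound holds for an explicit stationary covariance. Let $N\equiv1\pmod4$ be prime, let $\chi$ be the Legendre symbol modulo $N$, and set

$$
\Sigma=I+W,\qquad W_{ij}=\frac{\chi(i-j)}{2\sqrt N}.
$$

The matrix $W$ is symmetric and circulant. The evaluation of quadratic Gauss sums gives $\|W\|=1/2$. Also $\|W\|_F^2=(N-1)/4\ge11\delta N$ for $\delta=1/55$.

Let $\Pi$ have type $(s,q,r)$, and write $\Pi=\Pi_0+\Pi'$, where $\Pi_0$ is the coordinate projection on $\mathcal I_0$. Then

$$
\Pi W\Pi=\Pi_0W\Pi_0+\Pi'W\Pi+\Pi_0W\Pi'.
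$$

The first term has Frobenius norm at most $s/(2\sqrt N)$. Each other term has rank at most $qr$ and spectral norm at most $1/2$. Hence

$$
\|\Pi W\Pi\|_{(b)}\le\frac{s\sqrt b}{2\sqrt N}+qr.
$$

Condition (6) therefore holds with

$$
\tau=1,\quad q=\lceil4e^4/\delta^2\rceil,\quad r=\lceil416\log S/\delta\rceil,\quad b=\lceil2qr/\delta\rceil,\quad s=\lfloor\delta\sqrt{bN}\rfloor.
$$

As before, a certificate has $S\ge N$. When $N/\log S$ is large, Lemma 4 applies. Otherwise we use $z_t\ge\Phi^{-1}(\beta)$. In both cases, every certified input sequence satisfies

$$
\frac1N\sum_tz_t\ge c\Big(\frac N{\log S}\Big)^{1/4},\qquad\sum_tu_t^2\ge cN\sqrt{\frac N{\log S}}.
$$

Coming within a constant factor of the cost of risk allocation thus requires size $\exp(\Omega(N/\log^2N))$.

## VI. Discussions

The lower bounds extend to two larger classes of certificates when $S\ge n$. First, inputs may be arbitrary Borel sets in subspaces of dimension at most $\log S$, which allows exact integration in low dimensions at no cost. Such an input has weight at most $2\log S\le2b/3$, and Lemma 4 uses nothing else about inputs. Second, the gates may compute nonnegative functions, with positively weighted sums in place of unions. If the output is bounded by the indicator of $\{L\xi\le z\}$ and has expectation at least $\beta$, then the sets on which the gates are positive form a certificate with Borel inputs.

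The results also have limits. They concern worst cases as $n$ grows, and we have not optimized the constants or the exponent 28. They are consistent with the gains observed in [3] on systems with four and five states, since the state dimension in (20) grows with the horizon. The certificate in Theorem 1 depends on the margins, so it shows that the lower bound is sharp but does not supply a single smooth program for (1). Finally, the lower bound concerns products and unions. As Corollary 1 shows, it does not extend to approximations that also use Boole's inequality.

## VII. Conclusions

We determined the worst-case conservatism of safe approximations to Gaussian joint chance constraints that are built from products of independent events and unions, at a fixed confidence level above $1/2$ and for every size $S\ge n^{28}$. Polynomial-size refinements improve the approximation of [3] by a factor of order $\log n$, and bounded conservatism requires nearly exponential size. The obstruction appears for almost uncorrelated noise, on an instance where one application of Boole's inequality removes it.
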